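# Slice-wise Wasserstein Regression for Elliptical Responses and a Factorization of Cauchy Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice-wise Wasserstein regression averages the quantile functions of multivariate responses separately in each direction. Its theory assumes that the averaged slices belong to one multivariate distribution. We ask for which elliptical families this holds for every distribution of locations and scatter matrices. In dimensions $p=2$ and $p=3$ we show that these are exactly the families whose generator belongs to the Cambanis–Keener–Simons class $\Phi_p$ of positive definite functions of the $\ell_1^p$ norm. In every dimension, membership in $\Phi_p$ is necessary and membership in $\Phi_{3p-2}$ is sufficient. These results follow from a factorization theorem: every symmetric $1$-stable vector in $\mathbb R^p$ has the independent scalar factor $\chi_{3p-2}/\chi'_p$, with optimal denominator, and for $p\le3$ it has the factor $\chi_p/\chi'_p$. The proofs use a quaternionic quotient of a sphere and an inequality for planar convex bodies. We also give an exact criterion for Student $t$ responses in all dimensions.

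## 1. Introduction

Regression for univariate distributions in the Wasserstein metric amounts to averaging quantile functions. For multivariate responses, Chen, Zhou and Müller (2023) proposed slice-wise Wasserstein (SWW) regression, which forms this average for each projection and then inverts the Radon transform. Their convergence theory rests on Assumption (A2), which requires the averaged slices to be the projections of a distribution. The same issue arises for Radon barycenters (Bonneel et al., 2015; Quellmalz et al., 2024).

The assumption can fail, since the sliced Wasserstein space is not geodesic (Kitagawa and Takatsu, 2023; Park and Slepčev, 2023). It holds for translates and dilates of one distribution, and Hopper (2024) constructed further examples from spherical shells. These examples do not cover the most common multivariate model, an elliptical family with freely varying scatter matrix. Each slice of such a response lies in a fixed location-scale family, which quantile averaging preserves. We ask for which elliptical families the averaged slices always fit together.

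This leads to the problem of Schoenberg and Eaton (1981) of deciding when a function $\phi(\|\cdot\|)$ of a norm is positive definite. That problem has mostly been studied for one norm at a time. Cambanis, Keener and Simons (1983) solved it for $\ell_1^p$. Berens and Xu (1997), Gneiting (1998) and Zastavnyi (2000) obtained criteria of Pólya type, and Koldobsky (2009) gave a necessary condition on the norm. The regression problem requires one function that works for all $p$-dimensional subspaces of $L^1$. The classical examples are the mixtures of exponentials, and no others work in all dimensions (Bretagnolle et al., 1966). We know of no published characterization for a fixed $p\ge3$.

We show that for $p\le3$ it suffices to test the single space $\ell_1^p$, and that for every $p$ it suffices to test $\ell_1^{3p-2}$. This does not follow by restriction, since a $p$-dimensional subspace of $L^1$ generally embeds isometrically in no finite-dimensional $\ell_1$ space. The planar case is elementary and may be implicit in the work just cited. The main contributions are the case $p=3$ and the theorem for general $p$. We do not determine whether $\ell_1^p$ itself suffices when $p\ge4$.

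Section 2 describes the slices of elliptical responses. The main results are stated in Section 3 and applied to specific families in Section 4, and Section 5 discusses their scope. Auxiliary results and all proofs are in the Appendix.

## 2. Slicing Elliptical Distributions

### 2.1 Preliminaries

Let $p\ge2$, let $|\cdot|$ be the Euclidean norm and let $\Theta$ be the unit sphere of $\mathbb R^p$. We write $c,c',\dots$ for positive constants that may change from line to line. A *generator* is the restriction $\phi$ to $[0,\infty)$ of the characteristic function of a symmetric distribution on $\mathbb R$. The quantile function of this distribution is denoted by $q_\phi$.

A *zonoid norm* is a norm of the form $\|\xi\|=E|\langle v,\xi\rangle|$ for an integrable random vector $v$. These are the norms that embed isometrically in $L^1$. For each of them, $e^{-\|\xi\|}$ is the characteristic function of a random vector, which we call its *Cauchy vector*. Every full-dimensional symmetric $1$-stable vector arises in this way.

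Let $\chi_k,\chi'_m$ be chi variables with $k$ and $m$ degrees of freedom. Let $U_k,U'_m$ be the first coordinates of uniform points on the unit spheres of $\mathbb R^k$ and $\mathbb R^m$. Factors in a product of random variables are always independent. We denote the generator of $U_k/U'_m$ by $\omega_{k,m}$. Since $\chi_kU_k$ is standard normal,

$$(\chi_k/\chi'_m)\,(U_k/U'_m)\quad\text{is standard Cauchy.}\tag{1}$$

Let $\Phi_m$ be the class of generators for which $\phi(|\xi_1|+\dots+|\xi_m|)$ is positive definite on $\mathbb R^m$.

**Proposition 2.1** (Cambanis, Keener and Simons, 1983). *For $m\ge2$, one has $\phi\in\Phi_m$ if and only if $\phi(t)=E\,\omega_{m,m}(St)$ for a random variable $S\ge0$.*

### 2.2 The Slice-wise Regression Target

Let $(X,\mu)$ be a random pair consisting of a predictor and a distribution on $\mathbb R^p$, and fix a predictor level $x$. We assume the following.

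**(E1)** The response $\mu$ has characteristic function $e^{i\langle a,\xi\rangle}\phi(\sqrt{\xi^\top\Sigma\xi})$. The generator $\phi$ is fixed, while the vector $a$ and the positive definite matrix $\Sigma$ are random.

**(E2)** $E[\,|a|^2+\operatorname{tr}\Sigma\mid X=x]<\infty$.

The slice of $\mu$ in direction $\theta$ has quantile function $\langle a,\theta\rangle+\sqrt{\theta^\top\Sigma\theta}\,q_\phi$. The SWW target is its conditional mean,

$$\gamma_x(\theta)=\langle a_x,\theta\rangle+\|\theta\|_x\,q_\phi,\qquad a_x=E[a\mid X=x],\quad \|\xi\|_x=E\big[\sqrt{\xi^\top\Sigma\xi}\mid X=x\big].\tag{2}$$

If $q_\phi$ is square integrable, then $\gamma_x$ minimizes the conditional Fréchet function of Chen, Zhou and Müller. For arbitrary $\phi$, it minimizes the same criterion restricted to the quantile levels $[\epsilon,1-\epsilon]$, simultaneously for all $\epsilon>0$. We therefore use (2) without moment conditions on $\phi$. Sample fits with nonnegative weights are the special case in which $(a,\Sigma)$ takes finitely many values.

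We say that the target is *realizable* if the $\gamma_x(\theta)$, $\theta\in\Theta$, are the quantile functions of the projections of one probability distribution on $\mathbb R^p$. This is the requirement in (A2), with the restrictions on support and smoothness removed. The generator of an elliptical family on $\mathbb R^p$ is *admissible* if the target is realizable in every model satisfying (E1) and (E2). We denote the class of admissible generators by $\mathcal A_p$.

**Proposition 2.2.** *Assume (E1) and (E2). Then $\|\cdot\|_x$ is a zonoid norm, and the target is realizable if and only if $\phi(\|\cdot\|_x)$ is positive definite. A generator belongs to $\mathcal A_p$ if and only if $\phi(\|\cdot\|)$ is positive definite for every zonoid norm on $\mathbb R^p$.*

## 3. Admissible Generators

**Theorem 3.1** (Admissibility).

*(i) $\mathcal A_2=\Phi_2$ and $\mathcal A_3=\Phi_3$.*

*(ii) For every $p\ge2$, one has $\omega_{3p-2,\,p}\in\mathcal A_p$ and*
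$$\Phi_{3p-2}\subset\mathcal A_p\subset\Phi_p .$$

Thus a bivariate or trivariate elliptical family is admissible exactly when its standardized slices are distributed as $S\,U_p/U'_p$ for some $S\ge0$. The least favorable model consists of $p$ responses that concentrate along the $p$ coordinate axes.

Theorem 3.1 comes from the following property of stable distributions.

**Theorem 3.2** (Factorization of Cauchy vectors). *Let $C$ be the Cauchy vector of a zonoid norm on $\mathbb R^p$. Put $k=p$ if $p\le3$ and $k=3p-2$ otherwise. There is a random vector $Y$ such that*
$$C\overset{d}{=}\frac{\chi_k}{\chi'_p}\,Y .$$
*For the $\ell_1^p$ norm, a factorization $C\overset d=(\chi_l/\chi'_m)Y$ is possible only if $l\ge p$ and $m\ge p$.*

For the $\ell_1^p$ norm the factorization is immediate, because $C$ is the coordinatewise ratio of two standard normal vectors in $\mathbb R^p$. For a norm $\sum_{j=1}^N|\langle v_j,\xi\rangle|$, the same argument gives only $\chi_N/\chi'_N$, which degenerates as $N\to\infty$. Theorem 3.2 removes the dependence on $N$. It follows from a representation of the density along rays.

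**Theorem 3.3** (Cauchy densities along rays). *Let $f$ be the density of the Cauchy vector of $\|\cdot\|$, and let $z\in\mathbb R^p\setminus\{0\}$.*

*(i) Suppose that $\|\xi\|=\sum_{j=1}^N|\langle v_j,\xi\rangle|$, where $N\ge p$ and any $p$ of the $v_j$ are linearly independent. There are finite nonnegative measures $m_0,\dots,m_{p-1}$ on $[0,\infty)$ such that*
$$f(rz)=\sum_{j=0}^{p-1}\int\frac{r^{2j}}{(1+yr^2)^{p+j}}\,dm_j(y),\qquad r\in\mathbb R.\tag{3}$$

*(ii) Suppose that $p\in\{2,3\}$ and $\|\xi\|=\sum_{j=1}^N|B_j\xi|$ with invertible matrices $B_j$. Then (3) holds with $m_j=0$ for all $j\ge1$.*

## 4. Examples

### 4.1 Sharp Thresholds

The generator $(1+bt)e^{-t}$, $0\le b\le1$, describes a mixture of an elliptical Cauchy distribution and a $t_3$ distribution, with weight $b$ on the latter. For this family, the necessary condition in Theorem 3.1 is sufficient in every dimension.

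**Corollary 4.1.** *Let $p\ge2$ and $\phi(t)=(1+bt)e^{-t}$ with $0\le b\le1$. Then*
$$\phi\in\mathcal A_p\iff\phi\in\Phi_p\iff b\le1/p .$$
*In particular, the classes $\mathcal A_p$ are strictly decreasing in $p$.*

It is known that $(1-t)_+^\lambda\in\Phi_m$ if and only if $\lambda\ge2m-1$ (Berens and Xu, 1997; Gneiting, 1998). By Theorem 3.1, $(1-\|\xi\|)_+^5$ is therefore positive definite on every three-dimensional subspace of $L^1$, and $5$ is the least exponent with this property.

### 4.2 Student Responses

Let $\phi_\nu$ be the generator of $g/\chi_\nu$, where $g$ is standard normal and $\nu>0$. Up to scale, this is the $t_\nu$ distribution. For this family, realizability can be decided for each individual model.

**Proposition 4.1.** *Assume (E1) and (E2) with $\phi=\phi_\nu$.*

*(i) If $\nu\le1$, the target is always realizable.*

*(ii) If $1<\nu<2$, it is realizable if and only if $\|\cdot\|_x$ embeds isometrically in $L^\nu$.*

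*(iii) If $\nu\ge2$, it is realizable if and only if $\|\cdot\|_x$ is induced by an inner product. The same holds for every generator with finite nonzero variance.*

## 5. Discussion and Outlook

For an admissible family, the SWW target is the distribution with characteristic function $e^{i\langle a_x,\xi\rangle}\phi(\|\xi\|_x)$. It is generally not elliptical. Recovering it requires neither a frequency cut-off nor a correction of negative values.

Admissibility requires heavy tails. Since $E|U'_p|^{-1}=\infty$, Proposition 2.1 and Theorem 3.1 show that no nondegenerate admissible family has a finite mean. The positive results thus lie outside the compactly supported setting of Chen, Zhou and Müller. For elliptical responses with compact support, Proposition 4.1(iii) shows that realizability is a rigid constraint on the distribution of the scatter matrices. Regression weights of both signs can produce scale functions that are not zonoid norms, and Theorem 3.1 does not cover these.

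We conjecture that $\mathcal A_p=\Phi_p$ for all $p$. The denominator in Theorem 3.2 is already optimal, so the remaining problem is to lower the numerator from $\chi_{3p-2}$ to $\chi_p$ for $p\ge4$.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Suppose that (3) holds for every $z\in\Theta$, with $m_j=0$ for $j>l$. Then $\omega_{p+2l,\,p}(\|\cdot\|)$ is positive definite.*

*Proof.* Let $C$ be the Cauchy vector, and put $k=p+2l$ and $T=\chi_k/\chi'_p$. In polar coordinates, $C$ has distribution $r^{p-1}f(r\theta)\,dr\,d\theta$. The radial measure is finite for almost every $\theta$, and for such $\theta$ no $m_j$ has an atom at zero.

For $y>0$, the function $r^{p+2j-1}(1+yr^2)^{-p-j}$ is proportional to the density of $y^{-1/2}\chi_{p+2j}/\chi'_p$. If $j<l$, then $\chi_{p+2j}$ is distributed as $\chi_k$ times the square root of a beta variable. Hence the conditional distribution of $\log|C|$ given $C/|C|=\theta$ is the convolution of the distribution of $\log T$ with a probability measure $\pi_\theta$.

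The characteristic function of $\log T$ is proportional to $\Gamma((k+it)/2)\,\Gamma((p-it)/2)$ and has no zeros. The characteristic function of $\pi_\theta$ is therefore uniquely determined and measurable in $\theta$, so $\pi_\theta$ is a probability kernel. This gives $C\overset d=TY$. Multiplying by a random sign, we may take $Y$ symmetric.

For $\xi\ne0$, the variable $\langle\xi,C\rangle/\|\xi\|$ is standard Cauchy. By (1),
$$T\,|\langle\xi,Y\rangle|\overset d=T\,\|\xi\|\,|U_k/U'_p| .$$
Take logarithms and cancel the characteristic function of $\log T$. By symmetry, $\langle\xi,Y\rangle\overset d=\|\xi\|U_k/U'_p$. Thus $Y$ has characteristic function $\omega_{k,p}(\|\cdot\|)$. ∎

Next, let $\Omega\subset\mathbb R^2$ be a convex body whose boundary is smooth and has positive curvature. Let $P_1(\vartheta)$ be the boundary point with outer normal $(\cos\vartheta,\sin\vartheta)$, and put
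$$P_2(\vartheta)=P_1(\vartheta+\pi),\qquad\Delta=P_1-P_2,\qquad\alpha_i=\det(\Delta,dP_i).$$
Integrals $\oint$ are taken over $\vartheta\in[0,2\pi]$.

**Lemma A.2.** *For every affine function $\lambda$ on $\mathbb R^2$,*
$$12\int_\Omega|\lambda|\le\oint\operatorname{sgn}\lambda(P_1)\,\big[\lambda(P_1)(5\alpha_1+\alpha_2)-\langle\Delta,\nabla\lambda\rangle\,\alpha_1\big].\tag{4}$$

*Proof.* Suppose first that $\lambda$ changes sign in $\Omega$. After a rigid motion and a rescaling of $\lambda$, we may assume $\lambda(u,w)=u$. Write $P_i=(u_i,w_i)$, so that
$$\alpha_i=(u_1-u_2)\,dw_i-(w_1-w_2)\,du_i .$$
Green's theorem gives $\int_\Omega|u|=\frac12\oint\operatorname{sgn}(u_1)\,u_1^2\,dw_1$. The right side of (4) minus the left side is therefore
$$\delta=\oint\operatorname{sgn}(u_1)\big[(4u_1+u_2)\alpha_1+u_1\alpha_2-6u_1^2\,dw_1\big].$$
Expanding shows that the bracket equals $-\beta-d\big[(w_1-w_2)\,u_1(2u_1+u_2)\big]$, where
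$$\beta=(2u_1u_2+u_2^2)\,dw_1+(u_1^2+2u_1u_2)\,dw_2 .$$
The exact term contributes nothing, because $(w_1-w_2)|u_1|(2u_1+u_2)$ is Lipschitz and periodic. The form $\beta$ is invariant under $\vartheta\mapsto\vartheta+\pi$, which exchanges the two indices. Hence
$$\delta=-\oint\frac{\operatorname{sgn}u_1+\operatorname{sgn}u_2}{2}\,\beta=-\int_{\{u_1u_2>0\}}\operatorname{sgn}(u_1)\,\beta .$$

The set $\{u_1u_2>0\}$ is a finite union of arcs, and $u_1u_2$ vanishes at their endpoints. Their closures avoid $\vartheta=0$ and $\vartheta=\pi$, where $u_1u_2<0$. On these arcs $dw_i=-\cot\vartheta\,du_i$, so that $\beta=-\cot\vartheta\;d[u_1u_2(u_1+u_2)]$. Integration by parts gives
$$\delta=\int_{\{u_1u_2>0\}}\frac{u_1u_2\,|u_1+u_2|}{\sin^2\vartheta}\,d\vartheta\ge0 .$$

By dominated convergence, (4) also holds when $\{\lambda=0\}$ is a supporting line of $\Omega$. On the cone of affine functions that are nonnegative on $\Omega$, both sides of (4) are linear in $\lambda$. This cone is generated by the functions that vanish on supporting lines, since a positive constant is the sum of two of them. Thus (4) holds on the cone. Finally, (4) is unchanged when $\lambda$ is replaced by $-\lambda$. ∎

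## Appendix B. Proofs

### B.1 Proof of Proposition 2.2

For a standard normal vector $g$,
$$\sqrt{\xi^\top\Sigma\xi}=\sqrt{\pi/2}\;E|\langle\Sigma^{1/2}g,\xi\rangle|,$$
so $\|\cdot\|_x$ is a zonoid norm. A distribution has the slices (2) if and only if its characteristic function is $e^{i\langle a_x,\xi\rangle}\phi(\|\xi\|_x)$. The criterion for realizability follows from Bochner's theorem.

Discretizing and perturbing $v$ shows that every zonoid norm is a pointwise limit of norms as in Theorem 3.3(i). Replacing $|\langle v_j,\xi\rangle|$ by $(\langle v_j,\xi\rangle^2+\epsilon|\xi|^2)^{1/2}$ shows that it is also a limit of norms $\sum_j|B_j\xi|$ with invertible $B_j$. Each norm of the latter kind occurs as $\|\cdot\|_x$ in a model with finitely many responses. Positive definiteness is preserved under pointwise limits, and the last assertion follows. ∎

### B.2 Proof of Theorem 3.3(i)

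The space used below is the one underlying toric hyperkähler and quaternionic quotients (Galicki and Lawson, 1988; Bielawski and Dancer, 2000). The four-form $W$ is that of Kraines (1966), and the operator $D$ is the equivariant differential of Berline and Vergne (1982) and Atiyah and Bott (1984). The decisive step is the choice of the representative (9), for which every term in the expansion of the density is nonnegative. We work on a compact smooth manifold and never pass to the quotient.

Put $n=p-1$. Constants in this proof may depend on $v_1,\dots,v_N$.

**Step 1: The manifold.** Regard $\mathbb H^N$ as a right vector space over the quaternions, with Hermitian product $u^*w=\sum_j\bar u_jw_j$ and real inner product $\operatorname{Re}u^*w$. Identify $\operatorname{Im}\mathbb H$ with $\mathbb R^3$, and denote its inner product by a dot. Let $\mathbf i$ be the first quaternion unit. For $t\in\mathbb R^N$, define
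$$V_t(q)=(t_j\mathbf i\,q_j)_{j\le N},\qquad h_j(q)=\bar q_j\mathbf i\,q_j\in\mathbb R^3 .$$
Then
$$|h_j|=|q_j|^2,\qquad q^*V_t=\sum_jt_jh_j,\qquad V_t^*V_{t'}=\sum_jt_jt'_j|q_j|^2 .$$
Let $K=\{t\in\mathbb R^N:\sum_jt_jv_j=0\}$, with basis $t^1,\dots,t^J$, where $J=N-p$. Set
$$\mathcal C=\Big\{q\ne0:\sum_jt_jh_j(q)=0\text{ for all }t\in K\Big\},\qquad\mathcal S=\mathcal C\cap\{|q|=1\}.$$

On $\mathcal C$ we have $h_j=\Xi v_j$ for a unique nonzero $3\times p$ matrix $\Xi=\Xi(q)$. Hence at most $p-1$ of the $q_j$ vanish, whereas a nonzero $t\in K$ has at least $p+1$ nonzero entries. The real matrix $G=(V_{t^a}^*V_{t^b})_{a,b\le J}$ is therefore positive definite.

For $e\in\operatorname{Im}\mathbb H$, the gradient of $e\cdot\sum_jt_jh_j$ is $-2V_te$. The gradients of the $3J$ constraints thus have Gram matrix $4G\otimes I_3$, and $\mathcal S$ is a compact smooth manifold. Its tangent space is the orthogonal sum
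$$T_q\mathcal S=\{V_t:t\in K\}\oplus q\operatorname{Im}\mathbb H\oplus\mathcal H_q,\qquad\mathcal H_q=\{u:\ q^*u=0,\ V_t^*u=0\text{ for all }t\in K\}.$$
Here $\mathcal H_q$ is a quaternionic subspace of real dimension $4n$.

The group $K\times Sp(1)$ acts on $\mathcal S$ by $q\mapsto(e^{\mathbf it_j}q_jg)_j$ and preserves $\mathcal H$. Its orbits are tangent to the first two summands, which we call vertical. A differential form is *basic* if it is invariant and vanishes whenever one argument is vertical. Basic forms have degree at most $4n$ and are determined by their restrictions to $\mathcal H$.

The $\operatorname{Im}\mathbb H$-valued form $A=q^*dq$ is a connection for the action of $Sp(1)$, and it vanishes on $\mathcal H$. Let $R=dA+A\wedge A$ be its curvature and put $\nabla=d+[A,\cdot\,]$, so that $\nabla R=0$. For every $t\in\mathbb R^N$, the flow of $V_t$ preserves $\mathcal S$ and $A$. Cartan's formula gives
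$$\iota_{V_t}R=-\nabla\big(A(V_t)\big).\tag{5}$$
For $t\in K$ we have $A(V_t)=0$, so $R$ vanishes on all vertical vectors.

On $\mathcal H$ we have $R(u,w)=2\operatorname{Im}(u^*w)$. For a unit vector $e\in\operatorname{Im}\mathbb H$, the form $e\cdot R$ is thus twice the Kähler form of the complex structure $u\mapsto ue$. It follows that
$$\upsilon=(e\cdot R)^{2n}$$
is a constant multiple of the volume form of $\mathcal H$. It does not depend on $e$, because the sphere of unit vectors is connected.

Let $\varepsilon$ be the wedge product of the $J+3$ one-forms that vanish on $\mathcal H$ and are dual to a basis of the fields generating the action. Orient $\mathcal S$ by $\upsilon\wedge\varepsilon$. For a basic form $\alpha$ of mixed degree, with component $\alpha_{[4n]}$ in degree $4n$, put
$$I(\alpha)=\int_{\mathcal S}\alpha_{[4n]}\wedge\varepsilon .$$
Since $\mathcal H$ is invariant, the differentials of these one-forms vanish on pairs consisting of a vertical vector and a vector in $\mathcal H$. Every term of $d\varepsilon$ therefore has degree two along $\mathcal H$. Hence $\alpha\wedge d\varepsilon=0$ for basic $\alpha$ of degree $4n-1$, and Stokes' theorem gives $I(d\alpha)=0$.

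**Step 2: The density as an integral over $\mathcal S$.** Choose $b\in\mathbb R^N$ with $\sum_jb_jv_j=z$, and put
$$V=V_b,\qquad\zeta=\sum_jb_jh_j=\Xi z .$$
On $\mathcal S$ we have $\zeta=A(V)$. We claim that for every unit vector $e$,
$$f(rz)=c\,I\big((1-ir\,e\cdot\zeta)^{-2p}\,\upsilon\big),\tag{6}$$
where $c$ does not depend on $e$ or $r$.

Consider the measure $\mathsf m=(\det G)^{-1/2}\,d\mathrm{Vol}_{\mathcal C}$. The cone $\mathcal C$ has dimension $4p+J$, and $(\det G)^{1/2}$ is the volume spanned by $V_{t^1},\dots,V_{t^J}$. In polar coordinates, therefore, $\mathsf m=c\,\rho^{4p-1}d\rho\;\upsilon\wedge\varepsilon$. Integrating over $\rho$ shows that the right side of (6) is a constant multiple of
$$\int_{\mathcal C}e^{-|q|^2+ir\,e\cdot\zeta}\,d\mathsf m .\tag{7}$$

We now compute the image of $\mathsf m$ under $q\mapsto\Xi$. The sets $\{q_j=0\}$ are nowhere dense analytic subsets of $\mathcal C$ and can be ignored. The Hopf map $q_j\mapsto h_j$ sends Lebesgue measure to $c\,|h_j|^{-1}dh_j$, and the constraints have Jacobian $c\,(\det G)^{3/2}$. By the coarea formula, the image of $(\det G)^{-3/2}d\mathrm{Vol}_{\mathcal C}$ is $c\prod_j|h_j|^{-1}d\Xi$.

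Put $M(\tau)=\sum_j\tau_jv_jv_j^\top$. The maximal minors of $(t^1,\dots,t^J)$ are, up to sign, proportional to the complementary minors of $(v_1,\dots,v_N)$. The Cauchy–Binet formula then gives
$$\det G=c\,\prod_j|h_j|\;\det M\big(|h_1|^{-1},\dots,|h_N|^{-1}\big).$$
Thus the image of $\mathsf m$ is $c\det M(|\Xi v_1|^{-1},\dots,|\Xi v_N|^{-1})\,d\Xi$.

Next we use the standard Gaussian mixture representation of $e^{-|u|}$; see, for example, Eskenazis et al. (2018). Let $\tau_j=g_j^{-2}$, with independent standard normal $g_j$. For $u>0$,
$$Ee^{-\tau_ju^2/2}=e^{-u},\qquad E\,\tau_je^{-\tau_ju^2/2}=e^{-u}/u .$$
Since $\det M(\tau)$ is affine in each $\tau_j$,
$$\det M\big(|\Xi v_1|^{-1},\dots,|\Xi v_N|^{-1}\big)\,e^{-\sum_j|\Xi v_j|}=E\Big[\det M(\tau)\,e^{-\operatorname{tr}(\Xi M(\tau)\Xi^\top)/2}\Big].$$
Put $\xi=\Xi^\top e$, and integrate over the two components of $\Xi$ orthogonal to $e$. This produces the factor $(2\pi)^p/\det M(\tau)$ and leaves
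$$(2\pi)^p\,Ee^{-\xi^\top M(\tau)\xi/2}=(2\pi)^pe^{-\|\xi\|}.$$
Since $|q|^2=\sum_j|\Xi v_j|$, the integral (7) equals $c\int e^{-\|\xi\|+ir\langle\xi,z\rangle}d\xi=c'f(rz)$. This proves (6).

**Step 3: A closed form.** Let $D=d-\iota_V$ act on basic forms that are invariant under the flow of $V$. Then $D^2=0$. Also $I(D\alpha)=0$, by Step 1 and because $\iota_V\alpha$ has degree less than $4n$. Define
$$\Lambda=(\zeta-R)\cdot(\zeta-R)=|\zeta|^2-2\,\zeta\cdot R+W,\qquad W=R\cdot R .$$
This form is basic and invariant under the flow of $V$. By (5) and $\nabla R=0$ we have $(\nabla-\iota_V)(\zeta-R)=0$, and hence $D\Lambda=0$.

Let $E_e$ denote the average over unit vectors $e\in\mathbb R^3$. For commuting variables $w=(w_1,w_2,w_3)$,
$$(w\cdot w)^m=(2m+1)\,E_e(e\cdot w)^{2m}.$$
Apply this with $w=\zeta-R$ and $m=n+k$, and take the component of degree $4n$. Since $2n+1=2p-1$, we obtain
$$I(\Lambda^{n+k})=(2n+1)\binom{2p+2k-1}{2k}\,I\big(E_e(e\cdot\zeta)^{2k}\,\upsilon\big).$$
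Averaging (6) over $e$ and expanding in $s=r^2$ therefore gives, for small $s$,
$$f(rz)=c\sum_{k\ge0}(-s)^k\,I(\Lambda^{n+k}).\tag{8}$$

**Step 4: A change of representative.** Let $\tilde b(q)$ minimize $\sum_j\tilde b_j^2|q_j|^2$ over $\tilde b\in b+K$. It is smooth in $q$, because $G$ is invertible. The vector
$$V^{\mathcal H}=V_{\tilde b}-q\zeta$$
satisfies $q^*V^{\mathcal H}=0$ and $V_t^*V^{\mathcal H}=0$ for $t\in K$, and it differs from $V$ by a vertical vector. It is therefore the orthogonal projection of $V$ onto $\mathcal H$. Its dual one-form is
$$\sigma=\sum_j\tilde b_j\sigma_j-\zeta\cdot A,\qquad\sigma_j=\operatorname{Re}\big(\overline{\mathbf iq_j}\,dq_j\big).$$
This form is basic and invariant under the flow of $V$, and $\iota_V\sigma=|V^{\mathcal H}|^2$.

On $\mathcal H$ we have $A=0$ and $\sum_jt_j\sigma_j=0$ for $t\in K$. Since $d\tilde b$ takes values in $K$, the terms $\sum_jd\tilde b_j\wedge\sigma_j$ and $d\zeta\cdot A$ of $d\sigma$ vanish on $\mathcal H$. Consequently
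$$d\sigma=\kappa-\zeta\cdot R,\qquad\text{where}\quad\kappa(u,w)=2\sum_j\tilde b_j\operatorname{Re}\big(\overline{\mathbf iu_j}\,w_j\big)\quad\text{for }u,w\in\mathcal H .$$
Note that $\kappa(ug,wg)=\kappa(u,w)$ for every unit quaternion $g$.

Subtracting $2D\sigma$ from $\Lambda$ removes the term $\zeta\cdot R$:
$$\tilde\Lambda=\Lambda-2D\sigma=y-2\kappa+W,\qquad y=|\zeta|^2+2|V^{\mathcal H}|^2\ge0 .\tag{9}$$
Since $D\Lambda=0$, the difference $\tilde\Lambda^m-\Lambda^m$ is $D$-exact. Hence
$$I(\Lambda^{n+k})=I(\tilde\Lambda^{n+k})=\sum_{j=0}^{\min(n,k)}\frac{4^j\,(n+k)!}{(k-j)!\,(2j)!\,(n-j)!}\;I\big(y^{k-j}\kappa^{2j}W^{n-j}\big).$$
Insert this in (8), and use
$$\sum_{k\ge j}\frac{(n+k)!}{(k-j)!}\,(-sy)^{k-j}=\frac{(n+j)!}{(1+sy)^{p+j}} .$$
We obtain
$$f(rz)=c\sum_{j=0}^n\frac{4^j\,(n+j)!}{(2j)!\,(n-j)!}\;I\left(\frac{r^{2j}}{(1+yr^2)^{p+j}}\,(-1)^j\kappa^{2j}W^{n-j}\right)\tag{10}$$
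for small $r$. Both sides are real analytic in $r$, so (10) holds for all $r\in\mathbb R$.

**Step 5: Positivity.** Fix $q\in\mathcal S$ and a unit vector $e$. The real two-form $\kappa$ on $\mathcal H_q$ is invariant under the complex structure $u\mapsto ue$. It therefore has $2n$ real eigenvalues relative to the Kähler form $e\cdot R$.

If $e'\in\operatorname{Im}\mathbb H$ is a unit vector orthogonal to $e$, then $u\mapsto ue'$ preserves $\kappa$ and reverses the sign of $e\cdot R$. The eigenvalues thus come in pairs $\pm\kappa_1,\dots,\pm\kappa_n$, and
$$(e\cdot R+t\kappa)^{2n}=\prod_{l=1}^n(1-t^2\kappa_l^2)\;\upsilon,\qquad t\in\mathbb R .$$
Comparing coefficients shows that $(-1)^j\kappa^{2j}(e\cdot R)^{2n-2j}$ is a nonnegative multiple of $\upsilon$. Since
$$W^{n-j}=(2n-2j+1)\,E_e(e\cdot R)^{2n-2j},$$
the same is true of $(-1)^j\kappa^{2j}W^{n-j}$.

Each form $(-1)^j\kappa^{2j}W^{n-j}\wedge\varepsilon$ is therefore a finite nonnegative measure on $\mathcal S$. Taking the images of these measures under $y$ turns (10) into (3). ∎

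### B.3 Proof of Theorem 3.3(ii)

Choose linear coordinates $\xi=(\tau,\eta)\in\mathbb R\times\mathbb R^{p-1}$ with $\tau=\langle\xi,z\rangle$, and put $L(\eta)=\|(1,\eta)\|$. Fourier inversion and homogeneity give
$$f(rz)=c\int_{\mathbb R}e^{ir\tau}H(|\tau|)\,d\tau,\qquad H(\tau)=\tau^{p-1}\int e^{-\tau L(\eta)}\,d\eta .\tag{11}$$
The function $L$ is positive and smooth, has positive definite Hessian, and grows linearly. Hence
$$F(\ell)=\ell^{3-2p}\int_{\{L\le\ell\}}L^{p-2}\,d\eta,\qquad\ell>0,$$
is bounded and continuous, and it vanishes for $\ell\le\min L$.

**Step 1: $F$ is nondecreasing.** For $p=2$, $F(\ell)$ is the length of the section of the unit ball of $\|\cdot\|$ at height $\tau=1/\ell$. This length is even in $\tau$ and concave on its support, so it is nonincreasing for $\tau\ge0$.

Let $p=3$ and $\ell>\min L$. The body $\Omega=\{L\le\ell\}$ satisfies the assumptions of Lemma A.2. By the Gaussian formula in Section B.1, we have $L=E|\lambda|$ for a random affine function $\lambda$ with integrable coefficients. Moreover, $P(\lambda(\eta)=0)=0$ for each $\eta$, so that $\nabla L=E[\operatorname{sgn}(\lambda)\nabla\lambda]$. Taking expectations in (4) and using $L=\ell$ on $\partial\Omega$ gives
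$$12\int_\Omega L\le\ell\oint(5\alpha_1+\alpha_2)-\oint\langle\Delta,\nabla L(P_1)\rangle\,\alpha_1 .$$

The substitution $\vartheta\mapsto\vartheta+\pi$ shows that $\oint\alpha_2=-\oint\alpha_1$. Let $w$ be the width of $\Omega$ in the normal direction at $P_1$, and let $ds$ denote arc length. Then $\alpha_1=w\,ds$ and $\langle\Delta,\nabla L\rangle=w|\nabla L|$. Consequently
$$12\int_\Omega L\le\int_{\partial\Omega}\big(4\ell w-w^2|\nabla L|\big)\,ds\le4\ell^2\int_{\partial\Omega}\frac{ds}{|\nabla L|},$$
where the last step uses $(2\ell-w|\nabla L|)^2\ge0$. By the coarea formula,
$$F'(\ell)=\ell^{-4}\left(\ell^2\int_{\partial\Omega}\frac{ds}{|\nabla L|}-3\int_\Omega L\right)\ge0 .$$

**Step 2: The representation.** Put $k_2(t)=(1+t)e^{-t}$ and $k_3(t)=(3+3t+t^2)e^{-t}$. For $p\in\{2,3\}$, direct differentiation shows that
$$-\int_u^\infty t^{3-2p}\,k_p'(t)\,dt=u^{2-p}e^{-u}.$$
Integration by parts and Fubini's theorem give, for $\tau>0$,
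$$\int_0^\infty k_p(\ell\tau)\,dF(\ell)=-\int L^{p-2}\int_L^\infty\tau\,k_p'(\ell\tau)\,\ell^{3-2p}\,d\ell\,d\eta=H(\tau).$$
The Fourier transform of $k_p(|\tau|)$ is $4^{p-1}(1+r^2)^{-p}$. Thus (11) becomes
$$f(rz)=c\int_0^\infty\frac{\ell^{-1}\,dF(\ell)}{(1+r^2/\ell^2)^p}.$$
By Step 1, $\ell^{-1}dF(\ell)$ is a finite nonnegative measure. The substitution $y=\ell^{-2}$ completes the proof. ∎

### B.4 Proof of Theorem 3.1 and Theorem 3.2

Combine Theorem 3.3 with Lemma A.1, and pass to limits of norms as in Section B.1. For every zonoid norm on $\mathbb R^p$, the function $\omega_{3p-2,p}(\|\cdot\|)$ is positive definite, and so is $\omega_{p,p}(\|\cdot\|)$ if $p\le3$. By Proposition 2.2, these generators are admissible.

The class $\mathcal A_p$ is closed under scale mixtures. It is contained in $\Phi_p$, because the $\ell_1^p$ norm is a zonoid norm. Theorem 3.1(i) now follows from Proposition 2.1.

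Next, $U'_{3p-2}$ is distributed as $U'_p$ times the square root of a beta variable. Hence $\omega_{3p-2,3p-2}$ is a scale mixture of $\omega_{3p-2,p}$. Proposition 2.1 gives $\Phi_{3p-2}\subset\mathcal A_p$, which proves Theorem 3.1(ii).

For Theorem 3.2, let $Y$ have characteristic function $\omega_{k,p}(\|\cdot\|)$. By (1), the vector $(\chi_k/\chi'_p)Y$ has characteristic function $e^{-\|\xi\|}$.

Finally, suppose that $C$ has independent standard Cauchy coordinates and that $C\overset d=(\chi_l/\chi'_m)Y$. The coordinates of $Y$ are almost surely nonzero. Since $P(\chi_l<u)$ is of order $u^l$ as $u\to0$, we have for small $u$
$$P\big(\max_j|C_j|<u\big)\ge c\,u^l,\qquad P\big(\min_j|C_j|>1/u\big)\ge c\,u^m .$$
By independence, both probabilities are of order $u^p$. Hence $l\ge p$ and $m\ge p$. ∎

### B.5 Proof of Corollary 4.1

The inverse Fourier transform of $e^{-u\|\xi\|}$ is $u^{-p}f(z/u)$. Differentiating at $u=1$ shows that the inverse Fourier transform of $\phi(\|\cdot\|)$ is
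$$(1+bp)f(z)+b\,\langle z,\nabla f(z)\rangle .\tag{12}$$

For the norms in Theorem 3.3(i), formula (3) shows that $r^{2p}f(rz)$ is nondecreasing for $r>0$. Thus $\langle z,\nabla f\rangle\ge-2pf$, and (12) is at least $(1-bp)f$. Passing to limits of norms gives $\phi\in\mathcal A_p\subset\Phi_p$ for $b\le1/p$.

For the $\ell_1^p$ norm, $f(z)=\pi^{-p}\prod_j(1+z_j^2)^{-1}$. The ratio of (12) to $f(z)$ then tends to $1-bp$ as all $|z_j|\to\infty$. Hence $\phi\in\Phi_p$ forces $b\le1/p$.

Every zonoid norm on $\mathbb R^p$ is the restriction of one on $\mathbb R^{p+1}$, so $\mathcal A_{p+1}\subset\mathcal A_p$. The choice $b=1/p$ shows that the inclusion is strict. ∎

### B.6 Proof of Proposition 4.1

We use Proposition 2.2 together with the following theorem of Bretagnolle et al. (1966). For $1\le\alpha\le2$, the function $e^{-\|\cdot\|^\alpha}$ is positive definite if and only if the norm embeds isometrically in $L^\alpha$.

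We have $\phi_1(t)=e^{-t}$. For $\nu<1$, we have $\chi_\nu^2\overset d=\chi_1^2B$ for a beta variable $B$, and so $\phi_\nu(t)=Ee^{-t/\sqrt B}$. This proves (i), and it shows that $\phi_\nu$ is completely monotone for $\nu\le1$.

Let $1<\nu<2$. In terms of the modified Bessel function, $\phi_\nu(t)=c\,t^{\nu/2}K_{\nu/2}(t)$. The identity $(t^aK_a)'=-t^aK_{1-a}$ gives
$$-\frac{d}{du}\,\phi_\nu(u^{1/\nu})=c'\,\phi_{2-\nu}(u^{1/\nu}).$$
The right side is completely monotone, since $2-\nu<1$ and $u^{1/\nu}$ is a Bernstein function. Bernstein's theorem then gives $\phi_\nu(t)=Ee^{-St^\nu}$ for some $S\ge0$. This proves sufficiency in (ii). Sufficiency in (iii) holds because the target is then elliptical.

Necessity follows from the classical domain of attraction argument. Put $\alpha=\min(\nu,2)$, or $\alpha=2$ for a general generator with finite nonzero variance. The univariate distribution is in the domain of attraction of the symmetric $\alpha$-stable law, so there are $b_m>0$ with $\phi(t/b_m)^m\to e^{-t^\alpha}$. If $\phi(\|\cdot\|_x)$ is positive definite, then so is the limit $e^{-\|\cdot\|_x^\alpha}$. Hence $\|\cdot\|_x$ embeds isometrically in $L^\alpha$. ∎
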